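# Growth of the Estimation Algebra and its Application in Sharp Memory Bounds for Nonlinear Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Every recursive filter carries the past in a hidden state, and the size this state must have is a basic question for spectral and neural filters alike. In this paper, we study it for continuous-time systems in dimension $d$ with polynomial sensors. Let $\epsilon$ be the required accuracy and $L=\log(1/\epsilon)$. Under a growth condition on the estimation algebra, every algorithm that tracks even one nonconstant polynomial statistic, such as the conditional mean, must store at least $cL(L/\log L)^d$ bits. The condition holds for the cubic sensor and for coupled cubic sensors in every dimension. On the torus, a Fourier spectral filter attains the bound uniformly in time, so no learned basis or recurrent neural network can reduce its memory by more than a constant factor. The main tool is a quantitative Hörmander-type estimate in which Lie brackets of length $K$ cost only a factor $K^{O(K)}$.

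**Key words:** Nonlinear filtering, Estimation algebra, Cubic sensor, Spectral method, Recurrent neural network (RNN), Memory lower bound

## 1 Introduction

A recursive filter estimates a hidden signal from a bounded summary of the observations received so far. For nonlinear systems the exact summary is usually an entire probability density, and a practical algorithm has to compress it.

Spectral methods keep finitely many coefficients of this density in a fixed basis [15, 16]. The number of coefficients grows like the $d$-th power of the resolution. Sun, Chen and Yau [20] identify the choice of an optimal basis as an open problem. They propose to let an RNN learn the basis implicitly, and report good results for discretized cubic sensors in dimensions 10 and 50. Their work raises a question about all algorithms at once: can a better basis, or an arbitrary nonlinear hidden state, remove the power $d$?

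The classical obstructions concern exact computation. They rest on the estimation algebra of Brockett and Mitter, the Lie algebra generated by the operators in the Zakai equation (see [11]). Hazewinkel, Marcus and Sussmann [12] proved that the cubic sensor has no exact finite-dimensional filter for a nonconstant statistic. Related criteria appear in [6, 18]. The result closest to ours is due to Ocone [17], who gave a Lie algebraic condition under which all finite-dimensional projections of the Zakai solution have densities. These theorems do not say how large an approximate filter must be.

Quantitative results exist in other settings. Memory growth for finite-state hidden Markov models is studied in [9, 13]. Local lower bounds along a fixed observation record are given in [8] for quantum filters.

In this paper, we turn the growth rate of the estimation algebra into a lower bound on memory. The results have two parts.

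(1) Every $\epsilon$-accurate algorithm must store at least $cL(L/\log L)^d$ bits, even if it reports a single statistic. No continuity or efficiency is required of the algorithm. This applies to the cubic sensor and to the continuous-time system whose Euler scheme is the main benchmark of [20].

(2) On the torus, order $(L/\log L)^d$ Fourier coefficients of $O(L)$ bits each suffice on the whole timeline. For the systems covered by both results, this settles the optimal basis problem up to a constant factor, and shows that recurrent networks cannot do better.

The difficulty in (1) is that the bracket length and the number of directions both grow with the accuracy. Iterating a Norris-type lemma loses a power at every bracket. We instead regard one large Jacobian determinant as a polynomial in iterated integrals of the observations, and evaluate it on formal paths along which time may run backwards. An extrapolation inequality transfers that value to Brownian paths. Wiener polynomials were used earlier in hypoellipticity by Hairer and Mattingly [10].

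Section 2 introduces the model and the tools. Section 3 describes the spectral filter. Section 4 states the lower bounds and proves them from their main steps, and Section 5 verifies the assumptions in examples. The remaining proofs are in Section 6, and Section 7 concludes.

Throughout, $L=\log(1/\epsilon)$ and $\nu(\phi)=\int\phi\,d\nu$. The total variation norm is $\|\cdot\|_{TV}$. Positive constants $c,C$ may change from line to line.

## 2 Preliminaries

Let $E$ be $\mathbb R^d$ or $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and consider

$$dx_t=b(x_t)\,dt+dv_t,\qquad dy_t=h(x_t)\,dt+dw_t,\qquad y_0=0. \tag{1}$$

Here $x_t\in E$ and $y_t\in\mathbb R^m$. The standard Brownian motions $v,w$ and the initial state $x_0$ are independent. Let $\pi_t$ be the conditional law of $x_t$ given the observations up to time $t$.

On the torus, "polynomial" means trigonometric polynomial, the degree of $e^{ik\cdot x}$ is $|k|_1$, and $|x|$ is read as $0$ in growth conditions. In both cases, $\|g\|$ is the $L^2$ norm for the uniform probability on $[0,2\pi]^d$.

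**Assumption 1.** *The sensors $h_1,\dots,h_m$ are polynomials. The drift satisfies $|b(x)|\le C(1+|x|)$ and $|\partial^\alpha b|\le(C|\alpha|)^{|\alpha|}$ for $|\alpha|\ge1$. For some $\kappa>0$, $\mathbb Ee^{\kappa|x_0|}<\infty$.*

**The filter.** Under a reference probability $\tilde P$, let $y$ be a Brownian motion independent of a signal with initial law $\nu$. Put

$$\sigma_s^\nu(\phi)=\tilde{\mathbb E}[\phi(x_s)Z_s\mid y],\qquad Z_s=\exp\Big(\int_0^sh(x_u)\cdot dy_u-\frac12\int_0^s|h(x_u)|^2du\Big), \tag{2}$$

and $\pi_s^\nu=\sigma_s^\nu/\sigma_s^\nu(1)$. We use the following standard facts [3].

Given the observations up to $t$, the increments on $[t,t+s]$ have density $\sigma_s^{\pi_t}(1)$ with respect to Wiener measure. Moreover, $\pi_{t+s}=\pi_s^{\pi_t}$, evaluated on these increments. With $\mathcal L=\frac12\Delta+b\cdot\nabla$, the Zakai equation is

$$d\sigma_s^\nu(\phi)=\sigma_s^\nu(\mathcal L\phi)\,ds+\sum_{a=1}^m\sigma_s^\nu(h_a\phi)\,dy_s^a. \tag{3}$$

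The *estimation algebra* is the Lie algebra generated by $A_0=\mathcal L-\frac12|h|^2$ and the multiplication operators $A_a=h_a$, $1\le a\le m$.

**Memory.** A *recurrent filter* has the form

$$a_{j+1}=\eta(a_j,\,y_{(j+1)\tau}-y_{j\tau}), \tag{4}$$

and outputs $\beta(a_j)$ during $[j\tau,(j+1)\tau)$. Here $1/\tau$ is an integer, and $\eta,\beta$ are arbitrary measurable maps. The state consists of $N$ hidden units of $O(L)$ bits each. A precision limit is necessary, because one real number can encode the whole record. Our lower bound uses only the following weaker notion.

**Definition 1.** An *$\epsilon$-summary for $f$ at time $t$* is a function $z$ of the observations up to $t$ for which there are jointly measurable estimators

$$\hat f_s=\hat f_s\big(z,(y_u-y_t)_{t\le u\le s}\big)$$

with $\mathbb E|\hat f_s-\pi_s(f)|\le\epsilon$ for all $s\in[t,t+1]$.

At every integer time, the state of an $\epsilon$-accurate recurrent filter is such a summary.

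**Signatures.** Let $X_0,\dots,X_m$ be noncommuting symbols. The *weight* $|w|$ of a word in the letters $0,\dots,m$ counts each $0$ twice and every other letter once. Write $X_w=X_{w_1}\cdots X_{w_k}$ and $A_w=A_{w_1}\cdots A_{w_k}$.

A formal series $G=\sum_wG_wX_w$ with complex coefficients is *group-like* if $G_\emptyset=1$ and $G_vG_w$ is the sum of $G_u$ over all shuffles $u$ of $v$ and $w$. Such series form a group, which contains the exponentials of Lie polynomials [19]. We call $G_0$ the *duration* of $G$. Durations add under multiplication.

The *signature* $S=S(s)$ of $y$ solves

$$dS=S\Big(X_0\,ds+\sum_aX_a\circ dy^a\Big),\qquad S(0)=1.$$

It is group-like, and signatures of consecutive intervals multiply. The equation also gives two substitution rules.

- Adding $\theta s$ to $y_s^a$ substitutes $X_0+\theta X_a$ for $X_0$.
- The series of iterated Itô integrals is $\iota S$, where $\iota$ is the weight-preserving automorphism that substitutes $X_0-\frac12\sum_aX_a^2$ for $X_0$.

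**Two inequalities.** The Carbery–Wright inequality [5] states that a nonzero polynomial $F$ of degree at most $D$ in a log-concave random vector satisfies

$$P\big(|F|\le(\alpha/(CD))^D\,\|F\|_{L^2}\big)\le\alpha,\qquad 0<\alpha<1, \tag{5}$$

with an absolute constant $C$. It passes to $L^2$ limits, and hence to polynomials in iterated Brownian integrals.

The Remez inequality of Brudnyi and Ganzburg [4] implies that, for each nonzero absolutely continuous measure $\nu\ge0$ on $E$, there is $c_\nu>0$ with

$$\nu(g^2)\ge c_\nu^{\,1+\deg g}\|g\|^2\quad\text{for all polynomials }g. \tag{6}$$

The trigonometric case reduces to the algebraic one in the variables $\tan(x_j/2)$.

## 3 Restarted Fourier Spectral Method

In this section $E=\mathbb T^d$, and densities are taken with respect to the uniform probability. Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $K$. The Euler–Galerkin scheme for (3) is

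$$U_{j+1}=\Pi\big(U_j+\tau\mathcal L^*U_j+(y_{(j+1)\tau}-y_{j\tau})\cdot h\,U_j\big). \tag{7}$$

To keep errors from accumulating, we use overlapping runs.

**Algorithm 1.** Fix integers $K$, $W$ and $1/\tau$.

1. Start a run of (7) at each time $0,W,2W,\dots$, and discard it after time $2W$. The first run starts from the prior density, and the others from the density $1$.
2. After each step, round and clip the Fourier coefficients to a fixed-point format.
3. Output the normalized positive part $\rho_t$ of the oldest active run. If that positive part vanishes, output $1$.

Two runs and a counter are stored, so this is a recurrent filter.

**Theorem 1.** *Let $b$, $h$ and the prior density be trigonometric polynomials. For small $\epsilon$, the parameters of Algorithm 1 can be chosen so that it has at most $C(L/\log L)^d$ hidden units of at most $CL$ bits, and*

$$\sup_{t\ge0}\mathbb E\|\pi_t-\rho_t\|_{TV}\le\epsilon.$$

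The proof, in Section 6.5, combines standard energy and stability estimates. Its purpose is to show that the lower bound below is sharp.

## 4 Optimality Analysis

A *bracket* is an expression

$$B=[X_{w_1},[X_{w_2},\dots,[X_{w_k},X_a]\dots]],\qquad k\ge0,\quad a\ge1.$$

Its weight is $|B|=|w|+1$. We use the same letter for the operator obtained by replacing each $X_i$ with $A_i$. For a fixed integer $C_0\ge1$, let $\mathcal R_K$ consist of the polynomials $g$ that can be written, as multiplication operators, in the form

$$g=\sum_Bc_BB,\qquad |B|\le C_0K,\qquad\sum_B|c_B|\le K^{C_0K}. \tag{8}$$

**Assumption 2.** *There are $C_0$ and $\gamma>0$ such that, for all large $K$, the set $\mathcal R_K$ contains the unit ball of a space $V_K$ of polynomials of degree at most $C_0K$, with $\dim V_K\ge K^\gamma/C_0$.*

**Assumption 3.** *There are $C_0$ and a polynomial $q\ne0$ such that, for all large $K$, we have $qg\in\mathcal R_K$ whenever $\deg g\le K$ and $\|g\|\le1$.*

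By (6), Assumption 3 implies Assumption 2 with $\gamma=d$ and $V_K=\{qg:\deg g\le K\}$, after increasing $C_0$. In the examples of Section 5, these assumptions follow from a few commutators.

The main theorem is as follows.

**Theorem 2.** *Let Assumption 1 hold, fix $t>0$, and let $\epsilon$ be sufficiently small.*

*(i) Under Assumption 2, if a random signed measure $\rho$ takes at most $2^H$ values and $\mathbb E\|\pi_t-\rho\|_{TV}\le\epsilon$, then*

$$H\ge cL\,(L/\log L)^\gamma.$$

*(ii) Under Assumption 3, let $f$ be any nonconstant polynomial. If an $\epsilon$-summary for $f$ at time $t$ takes at most $2^H$ values, then*

$$H\ge cL\,(L/\log L)^d.$$

*The constant $c>0$ depends only on $b$ and $h$.*

**Corollary 1.** *Let Assumption 1 hold and let $\epsilon$ be small.*

*(i) Under Assumption 3, every recurrent filter that tracks a nonconstant polynomial statistic within $\epsilon$ has at least $c(L/\log L)^d$ hidden units.*

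*(ii) Under Assumption 2, fix $t>0$. Every linear space $V$ of measures with $\mathbb E\operatorname{dist}_{TV}(\pi_t,V)\le\epsilon$ has dimension at least $c(L/\log L)^\gamma$.*

*In the setting of Theorem 1, the order in (i) is attained, and so is the order in (ii) when $\gamma=d$.*

*Proof.* Part (i) follows by counting bits. For (ii), a best approximation to $\pi_t$ has norm at most $2$. The ball of radius $2$ in $V$ has an $\epsilon$-net of size at most $(5/\epsilon)^{\dim V}$. Apply Theorem 2(i) with accuracy $2\epsilon$. □

The proof of Theorem 2 has two parts. First, a short stretch of observations spreads the conditional moments in many directions. Second, the future values of one statistic determine all these moments.

In these arguments $K\to\infty$. Constants depend only on $b$ and $h$, while the threshold for $K$ may also depend on $t$, $f$ and the prior.

### 4.1 Spreading of the conditional moments

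Call a probability measure $\nu$

- *tame* if $\nu((1+|x|)^k)\le(Kk)^k$ for all integers $k\ge1$;
- *nondegenerate* if $\nu(g^2)\ge K^{-1-\deg g}\|g\|^2$ for all polynomials $g$.

Assumption 1 gives $\mathbb E(1+|x_s|)^k\le(C_tk)^k$ for $s\le t$. By Markov's inequality and a union bound, $\pi_s$ is tame with probability $1-o(1)$, uniformly in $s\le t$.

For fixed $t>0$, the law of $x_t$ has a density, and by (2) so does $\pi_t$ almost surely. By (6), $\pi_t$ is nondegenerate with probability $1-o(1)$.

The first lemma is the extrapolation inequality. In a polynomial of series coefficients, the variable $G_w$ is given weight $|w|$.

**Lemma 1.** *Let $1\le\ell\le D$ and $D\ge2$. Split $[0,1]$ at $\ell$ independent uniform points, and let $S^0,\dots,S^\ell$ be the signatures of an independent Brownian motion on the pieces. Let $p$ be a polynomial of weight at most $D$ in the coefficients of $\ell+1$ series. Suppose that $G^0,\dots,G^\ell$ are group-like, have total duration $1$, and satisfy $|G_w^j|\le M^{|w|}$ with $M\ge1$. Then*

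$$|p(G^0,\dots,G^\ell)|\le(DM)^{CD}\,\|p(S^0,\dots,S^\ell)\|_{L^2},$$

*where $C$ depends only on $m$.*

The individual durations of the $G^j$ may be negative or complex.

The second lemma replaces the filter on a short interval by the polynomial

$$\sigma_s^{\nu,R}(\phi)=\sum_{|w|\le R}\nu(A_w\phi)\,S_w(s).$$

**Lemma 2.** *Fix $C_*$. Let $\nu$ be tame and $s\le T\le1$. Let $\phi=A_vg$, where $g$ is a polynomial, $\|g\|\le1$, and $\deg g,\ |v|,\ R\le C_*K$. Then, with $C$ depending also on $C_*$,*

$$\tilde{\mathbb E}|\sigma_s^\nu(\phi)|\le K^{CK},\qquad\tilde{\mathbb E}|\sigma_s^\nu(\phi)-\sigma_s^{\nu,R}(\phi)|\le K^{CK}T^{R/2}, \tag{9}$$

$$\tilde{\mathbb E}|\sigma_s^\nu(1)-1|\le K^C\sqrt T. \tag{10}$$

Let $g_0=1$, and let $g_1,\dots,g_n$ be an orthonormal basis of the elements of $V_K$ orthogonal to $1$. Then $cK^\gamma\le n\le CK^d$. Put

$$M_t=(\pi_t(g_1),\dots,\pi_t(g_n)).$$

**Theorem 3.** *Under Assumptions 1 and 2, there is a constant $C_1$ such that, for every $t>0$,*

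$$P(M_t\in\mathcal U)=o(1)$$

*uniformly over all unions $\mathcal U$ of at most $K^{Kn}$ cubes of side $K^{-C_1K}$ in $\mathbb R^n$.*

Lemmas 1 and 2 and Theorem 3 are proved in Sections 6.1–6.3.

### 4.2 Recovering the moments from one statistic

**Lemma 3.** *Let Assumptions 1 and 3 hold, with $V_K=\{qg:\deg g\le K\}$. Fix $C_1$ and a nonconstant polynomial $f$. For every sufficiently large $\Lambda$ there is $C_2$ such that the following holds for large $K$.*

*Let $\nu,\nu'$ be tame, with $\nu$ nondegenerate. Choose $s$ uniformly in $[0,K^{-\Lambda}]$ and an independent Brownian path $y$. If*

$$|\pi_s^\nu(f)-\pi_s^{\nu'}(f)|\le K^{-C_2K}$$

*with probability at least $1/2$, then $|\nu(g)-\nu'(g)|\le K^{-C_1K}$ for every $g$ in the unit ball of $V_K$.*

This is proved in Section 6.4. We can now prove the main theorem.

*Proof of Theorem 2.* In both parts we choose a constant $C_2$ and let $K$ be the largest integer with $K\epsilon\le K^{-C_2K}$. Thus $K\log K\sim L/C_2$.

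We shall cover $M_t$, with probability $1-o(1)$, by $2^H$ cubes of side $K^{-C_1K}$. Theorem 3 then gives $H>nK\log_2K$, which is the required bound.

(i) With probability $1-o(1)$, the measure $\pi_t$ is tame and within $K\epsilon$ of $\rho$. Consider two such realizations $\nu,\nu'$ with the same value of $\rho$. By Cauchy–Schwarz,

$$|\nu(g_i)-\nu'(g_i)|\le\big((\nu+\nu')(g_i^2)\,\|\nu-\nu'\|_{TV}\big)^{1/2}\le K^{CK}\sqrt{K\epsilon}.$$

For $C_2$ large this is at most $K^{-C_1K}$. One cube for each value of $\rho$ therefore suffices.

(ii) Take $\Lambda$ large, and take $C_2$ from Lemma 3. For $s$ uniform in $[0,K^{-\Lambda}]$, Markov's inequality shows that

$$|\hat f_{t+s}-\pi_s^{\pi_t}(f)|\le\tfrac12K^{-C_2K} \tag{11}$$

has probability $1-o(1)$. By (10), this remains true when the increments after $t$ are replaced by an independent Brownian motion.

Hence, outside a set of histories of probability $o(1)$, the measure $\pi_t$ is tame and nondegenerate, and (11) has probability at least $3/4$ over $s$ and the Brownian increments.

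Two such histories with the same summary use the same estimator. Their conditional laws thus satisfy the hypothesis of Lemma 3. One cube for each value of the summary suffices. □

## 5 Examples

For functions $p$ and $g$, direct calculation gives

$$[A_0,p]=\nabla p\cdot(\nabla+b)+\tfrac12\Delta p,\qquad[[A_0,p],g]=\nabla p\cdot\nabla g=:\Gamma_pg. \tag{12}$$

Such commutators are classical for the cubic sensor [11], and the same operation on frequencies is used in bilinear control [7].

Suppose $p$ is a fixed function in the estimation algebra. Then $\operatorname{ad}[A_0,p]$ is a fixed polynomial in the operators $\operatorname{ad}A_i$. Applying $\Gamma_p$ to an expansion in brackets therefore adds $O(1)$ to the weights and multiplies the sum of absolute coefficients by $O(1)$. So $O(K)$ such operations, starting from a sensor, stay within (8).

### 5.1 Example 1

Let $E=\mathbb R^d$ and $h_j=x_j^3$ for $1\le j\le d$. Suppose that

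$$\omega_j=\partial_jb_{j+1}-\partial_{j+1}b_j$$

is a nonzero constant for each $j<d$. By (12),

$$\big[[A_0,x_j^3],[A_0,x_{j+1}^3]\big]=9\omega_jx_j^2x_{j+1}^2.$$

Start from $x_1^3$ and apply $\Gamma_{x_j^2x_{j+1}^2}$ for $j=1,\dots,d-1$. The result is a positive integer multiple of $q=x_1^3x_2^2\cdots x_d^2$.

Next, $\Gamma_{x_j^3}$ sends $qx^\alpha$ to a positive integer multiple of $qx^\alpha x_j$. A polynomial of degree at most $K$ and norm at most $1$ has monomial coefficients of total size at most $C^K$. Assumption 3 follows.

For $d=1$ there is no condition on the drift beyond Assumption 1. Thus **tracking the conditional mean of the cubic sensor requires at least $cL^2/\log L$ bits.**

For general $d$, take

$$b_j(x)=-x_j+\tfrac12x_{j+1}+\cos x_j,\qquad x_{d+1}:=0,$$

so that $\omega_j=-1/2$. Equation (53) of [20] is the Euler scheme of this system with step $0.01$. For the continuous-time system, tracking one coordinate of the conditional mean requires at least $c(L/\log L)^d$ hidden units.

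### 5.2 Example 2

Let $E=\mathbb T^d$. Suppose the sensors include the sine and cosine of each phase $x_j$ and of each relative phase $x_j-x_{j+1}$. We work with complex combinations and take real and imaginary parts at the end. For $\chi_k=e^{ik\cdot x}$,

$$\Gamma_{\chi_l}\chi_k=-(k\cdot l)\chi_{k+l}. \tag{13}$$

Let $e_j$ be the coordinate vectors. The frequencies $l=\pm e_j$, $\pm2e_j$ and $\pm(e_j-e_{j+1})$ are available, and each may be added to $k$ whenever $k\cdot l\ne0$.

Starting from $e_1$, add $e_j$ and then $e_{j+1}-e_j$, for $j=1,\dots,d-1$. This reaches $(1,\dots,1)$. Each coordinate can then be moved to any integer by steps $\pm1,\pm2$, without visiting $0$ before its last step.

Every frequency of degree at most $K$ is thus reached in $O(K)$ steps. Assumption 3 holds with $q=1$. For every trigonometric drift and prior density, the optimal hidden dimension is therefore

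$$N(\epsilon)\asymp\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)^d,$$

whether one asks for the whole posterior or only for $\pi_t(\cos x_1)$.

### 5.3 Example 3

For every drift satisfying Assumption 1, Assumption 2 holds with $\gamma=d$ in each of the following cases:

- $E=\mathbb T$, and some sensor is nonconstant;
- $E=\mathbb R$, and some sensor has degree at least $3$;
- $E=\mathbb T^d$ and $m\ge d$, for Lebesgue-almost every $h$ of a given degree $D_0\ge2$.

Consider the third case. Order the frequencies by a linear functional with rationally independent coefficients close to $(2,1,\dots,1)$. The $d$ highest frequencies of degree at most $D_0$ are

$$k_1=D_0e_1,\qquad k_j=(D_0-1)e_1+e_j\quad(2\le j\le d).$$

They are linearly independent and have positive inner products.

For almost every $h$, complex combinations of the sensors give polynomials $p_j$ with leading term $\chi_{k_j}$. Consider the $n'\asymp K^d$ functions

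$$\Gamma_{p_1}^{\alpha_1}\cdots\Gamma_{p_d}^{\alpha_d}p_1,\qquad|\alpha|\le K.$$

By (13), they have distinct leading frequencies, leading coefficients of modulus at least $1$, and norms at most $K^{CK}$.

Their coefficient matrix has a triangular minor of modulus at least $1$, so the product of its singular values is at least $1$. At least $n'/2$ singular values are therefore at least $K^{-CK}$. The same holds, after changing $C$, for the family of their real and imaginary parts. The corresponding left singular vectors span a space $V_K$ as required.

The first two cases follow in the same way from the functions $\Gamma_p^jp$, where $p$ is the sensor divided by its leading coefficient. Their degrees increase strictly.

### 5.4 Discussion

Some algebraic condition is necessary. The Kalman–Bucy filter has bounded hidden dimension, and an uncoupled system can be filtered one coordinate at a time. Example 1 shows that an arbitrarily weak nearest-neighbour coupling can already force the exponent $d$.

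Continuous observation also matters. In a discrete-time model with a fixed step and an exponentially stable filter, the last $O(L)$ observations form an adequate summary in every dimension. Theorem 2 therefore does not contradict discrete-time approximation results such as those of [20].

The bounds are asymptotic in $\epsilon$, and their constants depend on the system. They do not exclude a useful advantage for neural filters at moderate accuracy. The matching upper bound is proved only on the torus.

## 6 Detailed Proofs of the Main Results

### 6.1 Proof of Lemma 1

By the shuffle identity and the invertibility of $\iota$, on group-like series $p$ is a linear combination of products $\prod_j(\iota G^j)_{w_j}$ of total weight at most $D$.

Describe such a product by two data. Its *pattern* $\omega$ is the tuple of words left after deleting all zeros; say it contains $k$ letters. The vector $\alpha\in\mathbb N^{k+\ell+1}$ counts the zeros in each gap. Denote the product by $I_{\omega,\alpha}(G)$.

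Let $\delta_0$ be the derivation with $\delta_0X_0=1$ and $\delta_0X_a=0$ for $a\ge1$. Shuffling with the word $0$ gives $\delta_0G=G_0G$. Since $\delta_0$ commutes with $\iota$,

$$\Big(\sum_jG_0^j\Big)I_{\omega,\alpha}=\sum_i(\alpha_i+1)I_{\omega,\alpha+e_i}.$$

On tuples of total duration $1$, repeated use of this identity gives a representation

$$p=\sum_\omega\sum_{|\alpha|=D}\kappa_{\omega,\alpha}I_{\omega,\alpha}. \tag{14}$$

For Brownian signatures, $I_{\omega,\alpha}$ is a $k$-fold Itô integral with kernel $s^\alpha/\alpha!$. Here $s$ lists the gaps cut out of $[0,1]$ by the $k$ integration times and the $\ell$ splitting points. Different patterns are orthogonal. The Itô isometry and averaging over the splitting points give

$$\|p(S)\|_{L^2}^2=\ell!\sum_\omega\int_{s\ge0,\ \sum s_i=1}|\kappa_\omega(s)|^2ds,\qquad\kappa_\omega(s)=\sum_{|\alpha|=D}\kappa_{\omega,\alpha}\frac{s^\alpha}{\alpha!}.$$

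The measure $ds$ is Lebesgue measure in all gaps but one.

Each $\kappa_\omega$ is homogeneous, so its squared integral over the solid simplex $\{s\ge0,\sum s_i\le1\}$ is no larger than the one displayed. That simplex has dimension at most $3D$ and contains the cube $[0,1/(3D)]^{k+\ell+1}$.

For a polynomial of degree at most $D$ in at most $3D$ variables, each coefficient is at most $C^D$ times its $L^2$ norm on the unit cube. This follows by expanding in products of Legendre polynomials. Rescaling the cube gives

$$|\kappa_{\omega,\alpha}|\le D^{CD}\|p(S)\|_{L^2}.$$

There are at most $C^D$ terms in (14), and $|I_{\omega,\alpha}(G)|\le(CM)^{3D}$. The lemma follows. □

### 6.2 Proof of Lemma 2

Let $\psi$ be obtained from $g$ by $O(K)$ applications of $\mathcal L$, $A_0$ or the $h_a$. Assumption 1 and the Leibniz rule give

$$|\psi(x)|\le K^{CK}(1+|x|)^{CK}.$$

Tameness and Gronwall's inequality give

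$$\tilde{\mathbb E}\sup_{s\le1}(1+|x_s|)^k\le(CKk)^k.$$

Given the signal path, $Z$ is a lognormal martingale. Doob's $L\log L$ inequality bounds its expected supremum on $[0,1]$ by $C(1+\int_0^1|h(x_s)|^2ds)$. Hence

$$\tilde{\mathbb E}\sup_{s\le1}|\sigma_s^\nu(\psi)|\le\tilde{\mathbb E}\sup_{s\le1}|\psi(x_s)|Z_s\le K^{CK}. \tag{15}$$

This proves the first part of (9). It also justifies (3) for these test functions, by Itô's formula and the stochastic Fubini theorem.

Iterate (3) until the weight exceeds $R$. By the substitution rule for $\iota$, the terms of weight at most $R$ sum to $\sigma_s^{\nu,R}(\phi)$. The remainder consists of at most $C^{R+1}$ iterated integrals, of weight $R+1$ or $R+2$, with innermost integrand of the form $\sigma^\nu(\psi)$.

In the norm $\tilde{\mathbb E}\sup_{s\le T}|\cdot|$, a time integral costs a factor $T$. By the Burkholder–Davis–Gundy inequality, a stochastic integral costs a factor $C\sqrt T$. Together with (15), this proves (9).

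For $\psi=h_a$, the same argument gives $K^C$ in (15). Applying (3) with $\phi=1$ proves (10). □

### 6.3 Proof of Theorem 3

Put

$$r=C_0K,\qquad R=3r,\qquad T=K^{-\Lambda},\qquad\delta=T^r.$$

The constants $C$ below do not depend on $\Lambda$, which will be chosen large. We prove the theorem with $C_1=\Lambda C_0$, so that the cubes have side $\delta$.

**Step 1: Reduction to a polynomial map.** By (10), replacing the increments on $[t-T,t]$ with an independent Brownian motion changes probabilities by $o(1)$. Make this replacement, and rescale that motion to $[0,1]$. Let $S$ be the rescaled signature, and put $\nu=\pi_{t-T}$.

For a formal series $G$, define

$$\Phi_i(G)=\sum_{|w|\le R}T^{|w|/2}G_w\,\nu(A_wg_i),\qquad0\le i\le n.$$

Then $\Phi_i(S)=\sigma_T^{\nu,R}(g_i)$. For a bracket $B$ of weight at most $r$,

$$\Phi_i(SB)=T^{|B|/2}\sigma_T^{\nu,R-|B|}(Bg_i). \tag{16}$$

Call the Brownian path *regular* if the following hold.

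- (a) $1/2\le\sigma_T^\nu(1)\le2$, and $\pi_T^\nu$ is nondegenerate.
- (b) $|S_w|\le K^{|w|}$ for every word $w$.
- (c) For all $i$, we have $|\sigma_T^\nu(g_i)|\le K^{CK}$ and $|\sigma_T^\nu(g_i)-\Phi_i(S)|\le K^{CK}T^{R/2}$.
- (d) For all $i$ and all $|B|\le r$, we have $|\sigma_T^\nu(Bg_i)-\sigma_T^{\nu,R-|B|}(Bg_i)|\le K^{CK}T^r$.

These conditions hold with probability $1-o(1)$. For (a), use (10) and the nondegeneracy of $\pi_t$. For (b), use $\tilde{\mathbb E}S_w^2\le C^{|w|}$ and a union bound. For (c) and (d), use Lemma 2 and Markov's inequality; there are at most $C^K$ inequalities.

We may therefore fix a history up to $t-T$ for which regularity has conditional probability $1-o(1)$.

If $\Lambda$ is large, then on a regular path $1/4\le\Phi_0(S)\le4$, and the vector

$$F=\big(\Phi_i(S)/\Phi_0(S)\big)_{i=1}^n$$

is within $\delta$ of $M_t$ in each coordinate.

**Step 2: Choice of brackets.** Fix one regular path, with signature $S^*$. By (a), the matrix $(\sigma_T^\nu(g_jg_i))_{i,j=0}^n$ for this path has smallest eigenvalue at least $K^{-CK}$.

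For $j\ge1$, expand $g_j=\sum_Bc_{j,B}B$ as in (8). Replace column $0$ by $\Phi(S^*)$, and column $j$ by

$$\sum_Bc_{j,B}T^{-|B|/2}\Phi(S^*B).$$

By (16), (c) and (d), each entry changes by at most $K^{CK}T^r$. For large $\Lambda$, the new determinant thus has modulus at least $K^{-CKn}$.

Expanding it by multilinearity, we find brackets $B_1,\dots,B_n$ of weight at most $r$ such that

$$\big|\det[\Phi(S^*),\Phi(S^*B_1),\dots,\Phi(S^*B_n)]\big|\ge K^{-CKn}T^{rn/2}. \tag{17}$$

Let $a_j\ge1$ be the innermost letter of $B_j$.

**Step 3: A large Jacobian.** Let $\partial_a$ be the derivation sending $X_0$ to $X_a$ and the other symbols to $0$. For series $G^0,\dots,G^{2n}$, put $G=G^0\cdots G^{2n}$. Let $G^{[j]}$ be the same product with $G^{2j-1}$ replaced by $\partial_{a_j}G^{2j-1}$. Define

$$J(G^0,\dots,G^{2n})=\det[\Phi(G),\Phi(G^{[1]}),\dots,\Phi(G^{[n]})].$$

This polynomial has weight at most $D=(n+1)(R+1)$. Note that $D\le CKn\le K^C$.

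If $B_j=[X_{w_1},\dots,[X_{w_k},X_{a_j}]\dots]$, introduce variables $\xi_{j1},\dots,\xi_{jk}$ and set

$$Q_j=e^{\xi_{j1}X_{w_1}}\cdots e^{\xi_{jk}X_{w_k}}.$$

The coefficient of $\xi_{j1}\cdots\xi_{jk}$ in $Q_jX_{a_j}Q_j^{-1}$ is $B_j$. With further variables $z_1,\dots,z_n$, choose

$$G^0=S^*Q_1,\qquad G^{2j-1}=e^{z_jX_0}\quad(1\le j\le n),$$

$$G^{2j}=Q_j^{-1}Q_{j+1}\quad(1\le j<n),\qquad G^{2n}=Q_n^{-1}e^{-(z_1+\dots+z_n)X_0}.$$

These series are group-like and have total duration $1$. When all variables have modulus at most $1$, they satisfy the hypothesis of Lemma 1 with $M=K^C$.

At $z=0$, the product $G$ equals $S^*$. The series $G^{[j]}$ is divisible by $z_j$, and

$$\big(G^{[j]}/z_j\big)\big|_{z=0}=S^*Q_jX_{a_j}Q_j^{-1}.$$

Consequently, the coefficient in $J$ of the product of all the variables $z_j$ and $\xi_{jl}$ is the determinant in (17). By Cauchy's estimate, $|J|$ is at least the modulus of that coefficient somewhere on the unit polydisc.

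Lemma 1 now gives

$$\|J(S^0,\dots,S^{2n})\|_{L^2}\ge K^{-CKn}T^{rn/2}.$$

Fix a partition of $[0,1]$ into $2n+1$ intervals of positive length for which the conditional $L^2$ norm satisfies this bound. By (5) with $\alpha=1/K$, after increasing $C$,

$$|J(S^0,\dots,S^{2n})|\ge K^{-CKn}T^{rn/2} \tag{18}$$

with probability at least $1-1/K$.

**Step 4: Counting.** Let $\theta_j$ be the average slope of the $a_j$-th Brownian coordinate on interval number $2j-1$. Condition on the corresponding Brownian bridges and on all the other increments.

The $\theta_j$ remain independent Gaussian variables, with variances at least $1$. Their joint density is therefore at most $1$.

By the first substitution rule, each $\Phi_i(S)$ is a polynomial in $\theta$ of degree at most $R$. Moreover,

$$\det\frac{\partial F}{\partial\theta}=\frac{J(S^0,\dots,S^{2n})}{\Phi_0(S)^{n+1}}.$$

Apply Bézout's theorem to the equations $\Phi_i-v_i\Phi_0=0$. Each $v\in\mathbb R^n$ has at most $R^n$ preimages under $F$ at which $\Phi_0$ and $J$ are nonzero.

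By the area formula, the probability that $F$ lies in a given cube of side $3\delta$, while (18) holds and $1/4\le\Phi_0\le4$, is at most

$$R^n\,4^{n+1}\,(3\delta)^n\,K^{CKn}T^{-rn/2}\le\big(K^{CK}T^{r/2}\big)^n.$$

For large $\Lambda$ this is at most $K^{-2Kn}$. Enlarge each cube of $\mathcal U$ to side $3\delta$, sum over the cubes, and add the exceptional probabilities. The total is $o(1)$. □

### 6.4 Proof of Lemma 3

Put $r=2C_0K$, $R=3r$ and $T=K^{-\Lambda}$. Take $C_2=3\Lambda C_0$, so that $K^{-C_2K}=T^{R/2}$. Again, the constants $C$ do not depend on $\Lambda$.

Subtracting a constant from $f$ changes neither the hypothesis nor the conclusion, so assume $\nu(f)=0$. By tameness, $\|f\|\le K^K$ for large $K$. Consider

$$p=\sigma_s^{\nu,R}(f)\,\sigma_s^{\nu',R}(1)-\sigma_s^{\nu,R}(1)\,\sigma_s^{\nu',R}(f).$$

The hypothesis and Lemma 2 give $|p|\le K^{CK}T^{R/2}$ with probability at least $1/3$.

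By Brownian scaling, $p$ is a polynomial of degree at most $4R$ in $\sqrt{s/T}$ and an independent Brownian path. The density of $\sqrt{s/T}$ is log-concave. Hence (5) gives

$$\|p\|_{L^2}\le K^{CK}T^{R/2}.$$

Rescale $[0,T]$ to $[0,1]$, and regard $p$ as a polynomial in the first of two signatures. For brackets $B,B'$ of weight at most $r$, apply Lemma 1 to

$$G^0=e^{zB}e^{z'B'},\qquad G^1=e^{X_0},\qquad|z|,|z'|\le1.$$

By Cauchy's estimate, the coefficients of $1$, $z$ and $zz'$ in $p(G)$ have modulus at most $K^{CK}T^{R/2}$.

These coefficients are unaffected by truncation, because $R\ge2r$. To write them down, put

$$\mathbf f=f\otimes1-1\otimes f,\qquad\mathbf B=B\otimes1+1\otimes B.$$

Up to factors between $T^r$ and $1$, the three coefficients are the integrals of $\mathbf f$, $\mathbf B\mathbf f$ and $\mathbf B\mathbf B'\mathbf f$ against $\nu\otimes\nu'$.

Write $\approx$ for equality up to $K^{CK}T^{r/2}$. Let $g,g'$ be $q$ times polynomials of degree at most $2K$ and norm at most $K^{CK}$. Taking the linear combinations supplied by Assumption 3 gives

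$$(\nu\otimes\nu')(\mathbf f)\approx0,\qquad(\nu\otimes\nu')(\mathbf g\mathbf f)\approx0,\qquad(\nu\otimes\nu')(\mathbf g\mathbf g'\mathbf f)\approx0, \tag{19}$$

where $\mathbf g=g\otimes1+1\otimes g$, and likewise for $\mathbf g'$. All moments occurring here are at most $K^{CK}$ in modulus.

Let $\mu=\nu'-\nu$. The first relation in (19) says that $\nu'(f)\approx0$. The second then gives $\mu(fg)\approx0$.

Whenever $gg'$ is also of the stated form, subtract the second relation for $gg'$ from the third. Using $\mu(fg)\approx0$ and $\mu(fg')\approx0$, we obtain

$$\nu(fg)\,\mu(g')+\nu(fg')\,\mu(g)\approx0. \tag{20}$$

Take $g_*=q^2f$. Since $f$ is nonconstant, $\|qf\|$ is bounded below independently of the constant subtracted from $f$. Nondegeneracy gives

$$\nu(fg_*)=\nu((qf)^2)\ge K^{-K}$$

for large $K$.

Equation (20) with $g=g'=g_*$ now yields $\mu(g_*)\approx0$. With $g'=g_*$ and $g$ in the unit ball of $V_K$, it yields $\mu(g)\approx0$. For large $\Lambda$, the error $K^{CK}T^{r/2}$ is at most $K^{-C_1K}$. □

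### 6.5 Proof of Theorem 1

In this proof the constants may also depend on the prior. Let $D_0\ge1$ bound the degrees of $b$, $h$ and the prior density. For one run, let $u_s$ solve

$$du=\mathcal L^*u\,ds+u\,h\cdot dy$$

under $\tilde P$, with the initial density of that run.

**Step 1: Fourier decay.** We use an exponentially weighted energy, as in [14]. Put

$$\|u\|_\lambda^2=\sum_ke^{2\lambda|k|_1}|\hat u(k)|^2,\qquad e^{\lambda D_0}=\sqrt K.$$

Multiplication by a component of $b$ or $h$ has operator norm at most $C\sqrt K$ in this norm. Itô's formula gives

$$\frac d{ds}\tilde{\mathbb E}\|u_s\|_\lambda^2\le\tilde{\mathbb E}\Big[-\frac12\|\nabla u_s\|_\lambda^2+CK\|u_s\|_\lambda^2\Big]\le e^{C\sqrt K\log K}\,\tilde{\mathbb E}\|u_s\|^2.$$

The last step holds because only frequencies with $|k|\le C\sqrt K$ contribute positively. The calculation is justified by applying it to Galerkin truncations and passing to the limit.

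The unweighted calculation gives $\tilde{\mathbb E}\|u_s\|^2\le Ce^{Cs}$. Therefore

$$\tilde{\mathbb E}\|(I-\Pi)u_s\|^2\le e^{CW}K^{-cK},\qquad s\le2W.$$

**Step 2: Time stepping.** Assume $\tau K^4\le1$. Since $\|\Pi\mathcal L^*\|\le CK^2$, for $s\in[j\tau,(j+1)\tau]$ we have

$$\tilde{\mathbb E}\|u_s-\Pi u_{j\tau}\|^2\le\zeta:=e^{CW}(K^{-cK}+K^4\tau).$$

Round with an error of norm at most $\tau^2$ per step, and ignore clipping for now. The error $\mathcal E_j=\Pi u_{j\tau}-U_j$ satisfies

$$\mathcal E_{j+1}=(I+\tau\Pi\mathcal L^*)\mathcal E_j+\mathcal M_j+\mathcal D_j,$$

where $\mathcal M_j$ is a martingale increment and

$$\tilde{\mathbb E}\|\mathcal M_j\|^2\le C\tau\big(\tilde{\mathbb E}\|\mathcal E_j\|^2+\zeta\big),\qquad\tilde{\mathbb E}\|\mathcal D_j\|^2\le C\tau^2K^4\zeta.$$

Because $\langle g,\mathcal L^*g\rangle\le C\|g\|^2$, it follows that

$$\tilde{\mathbb E}\|\mathcal E_{j+1}\|^2\le(1+C\tau)\tilde{\mathbb E}\|\mathcal E_j\|^2+C\tau K^4\zeta.$$

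Hence $\tilde{\mathbb E}\|u_s-U_j\|^2\le e^{CW}K^4\zeta$.

The signal density is uniformly bounded at times at least $1$. So the true law of the observations in a run has density at most $C\int u_s$ with respect to Wiener measure.

The normalized positive part of $U_j$ is within $2\|u_s-U_j\|/\int u_s$ of $u_s/\int u_s$ in total variation. Its expected error under the true law is therefore at most $e^{CW}K^2\sqrt\zeta$.

**Step 3: Restarting.** We follow the Hilbert metric argument of Atar and Zeitouni [2]. Consider a unit interval on which $y$ stays within distance $1$ of its starting value, and measure $y$ from that value.

The substitution $u=e^{h\cdot y}\bar u$ gives a uniformly parabolic equation with bounded coefficients. By Aronson's two-sided Gaussian bounds [1], the solution kernel over the interval lies between two positive constants.

Such a kernel has bounded projective diameter, and it contracts Hilbert's metric by a fixed factor. The other intervals do not expand that metric.

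Since $h$ is bounded, each unit interval has the stated property with conditional probability at least $c$. Hilbert's metric controls total variation. Thus an exact filter restarted at least $W$ time units earlier is within $Ce^{-cW}$ of $\pi_t$ in expectation.

Choose $W=\lceil C_3L\rceil$ with $C_3$ large. Then choose

$$K=\lceil C_4L/\log L\rceil,\qquad1/\tau=\lceil e^{C_4L}\rceil,$$

with $C_4$ large. The errors above total at most $\epsilon/2$.

Finally, clip at $e^{C_5L}$. Under $\tilde P$, Chebyshev's inequality bounds the probability of clipping during a run by $(2W/\tau)e^{CW-2C_5L}$. The likelihood ratio has second moment at most $e^{CW}$. For large $C_5$, Cauchy–Schwarz makes the true probability at most $\epsilon/4$.

There are $O(K^d)$ stored coefficients. Each of them, and the counter, needs $O(L)$ bits. □

## 7 Conclusion

The estimation algebra controls approximate filtering as well as exact filtering. If brackets of length $O(K)$ generate a well-conditioned space of polynomials of dimension $K^\gamma$, an $\epsilon$-accurate posterior needs at least order $L(L/\log L)^\gamma$ bits. If they generate an ideal at this rate, one nonconstant polynomial statistic already needs that memory with $\gamma=d$. This gives a quantitative form of the nonexistence theorem for the cubic sensor.

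On the torus, the Fourier spectral method meets the bound for all time. For the systems of Examples 2 and 3 on the torus, with trigonometric drift and prior, the Fourier basis is therefore optimal up to a constant factor. Whether the lower bound is also sharp for polynomial sensors on $\mathbb R^d$ is not settled here.
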